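\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\imp}{\rightarrow}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\node}{\mathit{node}}
\newcommand{\test}{\mathit{test}}
\newcommand{\res}{\mathit{res}}
\newcommand{\EXP}{\textup{EXPTIME}}
\newcommand{\NEXP}{\textup{NEXPTIME}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Optimality of the Finite Model Bound for\\ Monadic Shallow Linear Horn Clauses}
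\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monadic shallow linear Horn (MSLH) clause sets are used to represent models in automated reasoning. Teucke, Voigt, and Weidenbach proved that a satisfiable MSLH clause set with $p$ predicates has a model with at most $2^p$ elements. Our first result is that below this bound the fragment simulates all of first-order clause logic without equality. For every $p\ge 2$ and every set $M$ of nonempty clauses there is a satisfiable MSLH clause set with $p$ predicates and size $O(p+|M|)$ that has a model with $m$ elements, $p<m<2^p$, exactly if $M$ has one. Consequently, if arities are unbounded, it is \NEXP-hard to distinguish MSLH clause sets having a model with $p+1$ elements from those that need all $2^p$. Our second result locates the limit of exponential-time model finding exactly. For fixed $p$ and $k$, if a model with $k$ elements exists, then one with at most $\min(2^p,2^k-1)$ elements can be computed in exponential time. With unbounded arities, no better guarantee is possible unless $\EXP=\NEXP$. Finally, for every $0<\eps<1/2$, the gap between $2^{p^\eps}$ and $2^p$ elements is \NEXP-hard over a fixed set of function symbols of arity at most two, and the gap between $2^{p^\eps}$ and $2^{(1-\eps)p}$ is \NEXP-hard for alternating tree automata with a single goal clause.
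\end{abstract}

\section{Introduction}\label{sec:intro}

A proof of satisfiability is most useful if it comes with a model that can be checked independently, and small finite models are the easiest to check. For the Horn clause sets that arise in the verification of protocols and programs, finite models are mainly obtained in two ways:
\begin{enumerate}[label=(\arabic*)]
\item the domain sizes $1,2,3,\ldots$ are searched one after the other, e.g.,~\cite{CS03,KMF21,MG25};
\item the clause set is approximated in a decidable fragment and saturated, and the resulting tree automaton is turned into a finite structure, e.g.,~\cite{GL10,TVW19}.
\end{enumerate}
A standard fragment for the second approach consists of the monadic shallow linear Horn (MSLH) clauses~\cite{Wei99}, which are closely related to the class $\mathcal H_1$ and have an \EXP-complete satisfiability problem~\cite{NNS02,GL05}. Goubault-Larrecq~\cite{GL10} extracted finite models from saturated $\mathcal H_1$ clause sets. Teucke, Voigt, and Weidenbach~\cite[Theorem~7]{TVW19} proved that every satisfiable MSLH clause set with $p$ predicates has a model with at most $2^p$ elements. They used this to delimit several model representation formalisms.

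Their model is a quotient of the minimal Herbrand model, and it can be exponentially larger than the models found by the first approach. That some clause sets need $2^p$ elements is to be expected from the lower bounds for the subset construction~\cite{MF71}. The more interesting question is whether a better construction could return small models \emph{whenever they exist}. Satisfiability already takes exponential time, so such a construction should be allowed exponential time as well. We show that, unless $\EXP=\NEXP$, it cannot save even one element.

Our first contribution is an exact formula, Section~\ref{sec:sizes}. Write $\mu(N)$ for the least size of a finite model of $N$. For every $p\geq 2$ and every set $M$ of nonempty first-order clauses without equality, we construct an MSLH clause set $N^+_p(M)$ with $p$ predicates and size $O(p+|M|)$ such that
\[
\mu\bigl(N_p^+(M)\bigr)=\min\bigl(2^p,\ \max(p+1,\ \mu(M))\bigr).
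\]
The set $M$ need not be Horn, monadic, shallow, or linear. So all that makes MSLH easier than full clause logic is the availability of a model with $2^p$ elements.

Our second contribution is the exact limit of exponential-time model finding, Section~\ref{sec:finding}. If an MSLH clause set has a model with $k$ elements, and $k$ is polynomially bounded, then a model with at most $\min(2^p,2^k-1)$ elements can be computed in exponential time. For all fixed $p,k,\ell$ with $k\le\ell<\min(2^p,2^k-1)$, in contrast, distinguishing $\mu(N)\le k$ from $\mu(N)>\ell$ is \NEXP-hard. The widest instance is $p+1$ versus $2^p$. These statements use function symbols of unbounded arity. Over ten fixed function symbols of arity at most two, the gap $2^{p^\eps}$ versus $2^p$ remains \NEXP-hard.

The reductions just mentioned use nested terms in negative literals, as well as positive literals of the form $P(x)$. Neither occurs in the productive clauses of a saturated MSLH clause set, which form an alternating tree automaton. Section~\ref{sec:automata} shows by a different argument that the gap $2^{p^\eps}$ versus $2^{(1-\eps)p}$ is \NEXP-hard even for such automata together with one goal clause.

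The idea behind the formula can be seen on the unsatisfiable non-Horn set
\[
M=\{R(a)\lor R(b),\quad \neg R(a),\quad \neg R(b)\}.
\]
For $p=2$ its translation contains the negative unit clause $\neg P_1(c_1)$ and the clauses
\begin{gather*}
P_1(h(z,f_R(a))),\ P_1(h(z,f_R(b)))\imp P_1(z),\\
P_2(h(z,f_R(a)))\imp P_1(z),\qquad P_2(h(z,f_R(b)))\imp P_1(z).
\end{gather*}
Here $P_2$ stands for ``true'' and $P_1$ for ``false''. If every element satisfied $P_1$ or $P_2$, the instances with $z=c_1$ would be contradictory. So some element satisfies neither. Further clauses produce from this element all other combinations of $P_1$ and $P_2$, and every model has at least four elements. After deleting $\neg R(b)$ from $M$, three elements suffice. In this way a bound on the domain size acts as a positive disjunction. For larger $p$, a small model only yields the weak disjunction $P_1(x)\lor\dots\lor P_p(x)$. We recover a binary disjunction by instantiating $z$ with an element that satisfies as few predicates as possible.

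We know of no earlier hardness result for the size of models of satisfiable MSLH or $\mathcal H_1$ clause sets. The closest results concern polynomial-time algorithms for finding a small deterministic automaton consistent with a sample~\cite{PW93,CLN14}. Several of our ingredients are borrowed. The encoding of a predicate $R$ by a function $f_R$ is the one used in~\cite{TVW19}. Lemma~\ref{lem:meet} is a variant of the power set structure for arc consistency~\cite{FV98}. The principle that excluding just one of many possibilities can be as hard as solving the whole problem appears in the theory of approximable sets~\cite{BKS95} and in promise constraint satisfaction~\cite{BWZ21}. Section~\ref{sec:automata} uses antichain invariants~\cite{DDHR06} and trees in the style of Littlestone's mistake trees~\cite{Lit88}. The only external hardness result we need is that of Lewis~\cite{Lew80}.

Section~\ref{sec:prelim} fixes the notation, Sections~\ref{sec:sizes} to~\ref{sec:automata} contain the results in the order given above, and Section~\ref{sec:discussion} discusses their scope.

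\section{Preliminaries}\label{sec:prelim}

All clause sets are finite and without equality. A clause is written $\Gamma\imp\Delta$, where the \emph{antecedent} $\Gamma$ lists the atoms of its negative literals and the \emph{succedent} $\Delta$ those of its positive literals. The \emph{size} $|N|$ of a clause set is its number of symbol occurrences, and \emph{exponential time} means time $2^{|N|^{O(1)}}$. We put $[p]=\{1,\ldots,p\}$. Logarithms are binary.

A clause is \emph{MSLH} if all its predicates are monadic and its succedent is empty, a single atom $P(x)$, or a single atom $P(f(y_1,\ldots,y_m))$ with $m\ge0$ pairwise distinct variables. Antecedents may contain arbitrary terms.

For a structure $\cA$ and a variable assignment $\beta$, the value of a term $t$ is $\cA(\beta)(t)$. The least cardinality of a finite model of $N$ is $\mu(N)$, with $\mu(N)=\infty$ if there is none. If $N$ is monadic, the \emph{type} $\tp(a)$ of an element $a$ is the set of predicates of $N$ that hold at $a$.

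Without equality, models can be \emph{inflated}. Given a model of $N$ and a surjection from some set onto its domain, pull the predicates back and choose arbitrary preimages as function values. The result is again a model. So $N$ has models of all finite sizes $m\ge\mu(N)$.

It is \emph{\NEXP-hard to distinguish} two kinds of clause sets if every language in \NEXP{} has a polynomial-time reduction that maps members to the first kind and non-members to the second. All our reductions start from the following problem. A clause set is \emph{Boolean} if it has a single predicate $R$, of some arity $r\geq1$, no function symbols other than the constants $0$ and $1$, and exactly three literals in each clause. By Herbrand's theorem, a Boolean clause set is either unsatisfiable or has a Herbrand model with domain $\{0,1\}$.

\begin{lemma}[Entailed by~\cite{Lew80}]\label{lem:boolean}
Satisfiability of Boolean clause sets is \NEXP-hard.
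\end{lemma}
\begin{proof}
Lewis proved that satisfiability of $\exists^*\forall^*$ sentences without function symbols and equality is \NEXP-hard. Skolemization and a definitional normal form give an equisatisfiable clause set with three literals per clause, repeating literals if necessary, whose only function symbols are constants. Assign distinct bit strings of a common length $l$ to the constants. Replace each constant by its string and each variable by $l$ variables. A Herbrand model of the old set inflates to the domain $\{0,1\}^l$, which gives a model of the new set on $\{0,1\}$. Conversely, a Herbrand model of the new set is a model of the old set on $\{0,1\}^l$. Finally, merge the predicates into one by prefixing their arguments with distinct bit strings of equal length and padding with zeros. This only renames ground atoms.
\end{proof}

\section{MSLH Model Sizes}\label{sec:sizes}

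Throughout this section, $p\ge2$ and $M$ is an arbitrary set of nonempty clauses. Consider three maps $\pi\colon[p]\to[p]$: the cyclic shift, the transposition of $1$ and $2$, and the \emph{merge} that sends $1$ to $2$ and fixes everything else.

Besides the function symbols of $M$, we use fresh constants $c_0,c_1$, a unary symbol $g_\pi$ for each of the three maps, a binary symbol $h$, and a symbol $f_R$ for each predicate $R$ of $M$. For an atom $A=R(t_1,\ldots,t_n)$ let $A^\circ$ be the term $f_R(t_1,\ldots,t_n)$. The clause set $N_p(M)$ has the predicates $P_1,\ldots,P_p$. It consists of the clauses
\begin{align}
P_1(c_1)&\imp \label{c:start}\\
\{P_i(x)\mid \pi(i)=j\}&\imp P_j(g_\pi(x)) &&\text{for all $\pi$ and $j\in[p]$,}\label{c:fwd}\\
P_{\pi(i)}(g_\pi(x))&\imp P_i(x) &&\text{for all $\pi$ and $i\in[p]$,}\label{c:bwd}\\
P_j(h(x,y))&\imp P_j(x) &&\text{for $3\le j\le p$,}\label{c:keep}
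\end{align}
and, for every clause $A_1,\ldots,A_m\imp B_1,\ldots,B_n$ of $M$, the clause
\begin{equation}\label{c:sim}
P_2(h(z,A_1^\circ)),\ldots,P_2(h(z,A_m^\circ)),\ P_1(h(z,B_1^\circ)),\ldots,P_1(h(z,B_n^\circ))\imp P_1(z),
\end{equation}
where $z$ is a fresh variable. The set $N_p^+(M)$ contains in addition the positive unit clauses $P_1(c_0),\ldots,P_p(c_0)$. Both sets are MSLH and have size $O(p+|M|)$.

It is convenient to work with complements of types. The \emph{defect} of an element $a$ is
\[
D(a)=\{j\in[p]\mid P_j \text{ does not hold at } a\}.
\]
Clause~\eqref{c:start} says $1\in D(c_1)$. Clauses~\eqref{c:fwd} and~\eqref{c:bwd} together say $D(g_\pi(a))=\pi(D(a))$. Clauses~\eqref{c:keep} say $D(a)\setminus\{1,2\}\subseteq D(h(a,b))$. The additional clauses of $N_p^+(M)$ say $D(c_0)=\emptyset$.

\begin{lemma}\label{lem:big}
$N_p(M)$ has a model with $2^p-1$ elements, and $N^+_p(M)$ has a model with $2^p$ elements.
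\end{lemma}
\begin{proof}
Take as domain the nonempty subsets of $[p]$, respectively all subsets. Put $D(X)=X$ and $g_\pi(X)=\pi(X)$, and in the second case $c_0=\emptyset$. Let all other function symbols have the constant value $[p]$. Clauses~\eqref{c:start} to~\eqref{c:bwd} hold by the description above. No predicate holds at a value of $h$, so the antecedents of~\eqref{c:keep} and~\eqref{c:sim} are false. For~\eqref{c:sim} this uses that the clauses of $M$ are nonempty.
\end{proof}

\begin{lemma}\label{lem:closure}
If a model of $N_p(M)$ has a defect with $s$ elements, then every nonempty subset of $[p]$ with at most $s$ elements is a defect. In particular, all singletons are defects.
\end{lemma}
\begin{proof}
The set of defects is closed under the three maps. Every permutation of $[p]$ is a composition of shifts and transpositions, so all sets of size $s$ are defects. If $s\ge2$, one of them contains $1$ and $2$, and the merge turns it into a defect of size $s-1$. The first claim follows by induction. The second follows from $D(c_1)\neq\emptyset$.
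\end{proof}

The next lemma is the heart of the construction.

\begin{lemma}\label{lem:extract}
Let $\cB$ be a finite or infinite model of $N_p(M)$ in which some nonempty subset of $[p]$ is not a defect. Then $M$ has a model with the same domain.
\end{lemma}
\begin{proof}
Let $s$ be the largest size of a defect in $\cB$. By Lemma~\ref{lem:closure}, we have $1\le s<p$, and there is an element $e$ with $|D(e)|=s$, $1\in D(e)$, and $2\notin D(e)$.

Let $b$ be any element. By~\eqref{c:keep}, $D(h(e,b))$ contains the $s-1$ members of $D(e)\setminus\{1\}$, all of which are at least $3$. If it also contained both $1$ and $2$, it would have more than $s$ members. Hence
\begin{equation}\label{eq:disj}
P_1(h(e,b))\lor P_2(h(e,b))\qquad\text{holds in $\cB$ for every $b$.}
\end{equation}
Let $\cA$ have the domain and the functions of $\cB$, and let $R(a_1,\ldots,a_n)$ hold in $\cA$ if and only if $P_2(h(e,f_R(a_1,\ldots,a_n)))$ holds in $\cB$.

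Suppose a clause $A_1,\ldots,A_m\imp B_1,\ldots,B_n$ of $M$ is false in $\cA$ under some assignment. Extend the assignment by $z\mapsto e$. In $\cB$, every $P_2(h(z,A_i^\circ))$ is then true. Every $P_2(h(z,B_j^\circ))$ is false, so every $P_1(h(z,B_j^\circ))$ is true by~\eqref{eq:disj}. Now~\eqref{c:sim} yields $P_1(e)$, contradicting $1\in D(e)$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\cA$ be a finite or infinite model of $M$.
\begin{enumerate}[label=(\alph*)]
\item If $\cA$ has at least $p$ elements, then $N_p(M)$ has a model with the same domain whose defects are exactly the singletons.
\item If $\cA$ has at least $p+1$ elements, then $N_p^+(M)$ has a model with the same domain whose defects are exactly the singletons and $\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose distinct elements $e_1,\ldots,e_p$ and put $D(e_j)=\{j\}$. In case~(a), give all other elements the defect $\{1\}$. In case~(b), give them the defect $\emptyset$ and let $c_0$ be one of them. Keep the functions of $\cA$, put $c_1=e_1$, and define
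\begin{gather*}
g_\pi(a)=\begin{cases}e_{\pi(j)}&\text{if }D(a)=\{j\},\\ a&\text{if }D(a)=\emptyset,\end{cases}
\qquad\qquad
h(a,b)=\begin{cases}b&\text{if }D(a)=\{1\},\\ a&\text{otherwise,}\end{cases}\\
f_R(a_1,\ldots,a_n)=\begin{cases}e_1&\text{if $R(a_1,\ldots,a_n)$ holds in $\cA$},\\ e_2&\text{otherwise.}\end{cases}
\end{gather*}
Clauses~\eqref{c:start} to~\eqref{c:bwd} hold, and in case~(b) so do the unit clauses for $c_0$. Clauses~\eqref{c:keep} hold because $D(a)=\{1\}$ or $h(a,b)=a$.

Consider~\eqref{c:sim} under an assignment that makes $P_1(z)$ false. Then $z$ has the defect $\{1\}$, so $h(z,A^\circ)$ and $A^\circ$ have the same value for every atom $A$. This value satisfies $P_2$ exactly if $A$ is true in $\cA$, and it satisfies $P_1$ exactly if $A$ is false in $\cA$. So the antecedent of~\eqref{c:sim} states that a clause of $M$ is false in $\cA$, which is not the case.
\end{proof}

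\begin{theorem}[Exact Model Sizes]\label{thm:exact}
For every $p\ge2$ and every set $M$ of nonempty clauses,
\begin{align*}
\mu(N_p(M))&=\min\bigl(2^p-1,\ \max(p,\ \mu(M))\bigr),\\
\mu(N_p^+(M))&=\min\bigl(2^p,\ \max(p+1,\ \mu(M))\bigr).
\end{align*}
In particular, for $p<m<2^p$, the set $N_p^+(M)$ has a model with $m$ elements if and only if $M$ has one.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:big}, and from Lemma~\ref{lem:embed} applied to an inflated smallest model of $M$.

By Lemma~\ref{lem:closure}, a model of $N_p(M)$ has at least $p$ elements. If it has fewer than $2^p-1$, then some nonempty set is not a defect, and it has at least $\mu(M)$ elements by Lemma~\ref{lem:extract}. In a model of $N_p^+(M)$ the empty set is a further defect, so the same argument applies with $p+1$ and $2^p$. The last claim follows by inflation.
\end{proof}

For a fixed unsatisfiable $M$, the theorem shows that the bound $2^p$ is attained, for every $p\ge2$, by a clause set of size $O(p)$. The lemmas also restrict the types that a finite model can avoid.

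\begin{example}
The set $M=\{R(x,x),\ R(s(x),s(y))\imp R(x,y),\ \neg R(s(x),a)\}$, the running example of~\cite{TVW19}, is satisfiable but has no finite model. By Lemma~\ref{lem:embed}, $N_p^+(M)$ has an infinite model that realizes only $p+1$ types. By Lemma~\ref{lem:extract}, each of its finite models realizes all $2^p$ types.
\end{example}

Similarly, $N_2^+(M)$ has a model that omits some type if and only if $M$ is satisfiable. So the existence of such a model is undecidable for MSLH clause sets with two predicates.

\section{Model Finding below the Bound}\label{sec:finding}

We first show what exponential time can achieve, and then that nothing more is possible unless $\EXP=\NEXP$. Let $N$ be an MSLH clause set and $\cS$ a nonempty family of sets of its predicates. A \emph{structure over $\cS$} has the domain $\cS$, and $P$ holds at $S$ exactly if $P\in S$. It is \emph{monotone} if all its functions are monotone with respect to inclusion.

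\begin{lemma}\label{lem:meet}
Let $\cB$ be a model of $N$, let $\cT$ be the set of types realized in $\cB$, and let $\cS$ consist of the intersections of the nonempty subfamilies of $\cT$. Then $N$ has a monotone model over $\cS$.
\end{lemma}
\begin{proof}
For $S\in\cS$ let $B_S$ be the set of elements whose type includes $S$. This set is nonempty, and the intersection of the types of its members is $S$. Define a structure $\cA$ over $\cS$ by
\[
f^\cA(S_1,\ldots,S_m)=\bigcap\bigl\{\tp(f^\cB(a_1,\ldots,a_m))\bigm| a_1\in B_{S_1},\ldots,a_m\in B_{S_m}\bigr\}.
\]
Enlarging $S_i$ shrinks $B_{S_i}$, so $\cA$ is monotone.

Let $\gamma$ be an assignment into $\cS$. Call an assignment $\beta$ into $\cB$ \emph{admissible} if $\beta(x)\in B_{\gamma(x)}$ for all $x$. Admissible assignments exist, and by induction on terms they satisfy $\cA(\gamma)(t)\subseteq\tp(\cB(\beta)(t))$ for all $t$.

Suppose the antecedent of a clause of $N$ is true in $\cA$ under $\gamma$. Then it is true in $\cB$ under every admissible $\beta$. So the succedent is nonempty and true under every admissible $\beta$. If it is $P(x)$, then $P$ holds throughout $B_{\gamma(x)}$, so $P\in\gamma(x)$. If it is $P(f(y_1,\ldots,y_m))$, then the $y_i$ are distinct, so their admissible values range over all of $B_{\gamma(y_1)}\times\dots\times B_{\gamma(y_m)}$. Hence $P\in f^\cA(\gamma(y_1),\ldots,\gamma(y_m))$.
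\end{proof}

\begin{lemma}\label{lem:algo}
There is a procedure that, given $N$ and a nonempty family $\cS$ closed under intersection, runs in time $2^{O(|N|^2)}$ and either returns a model of $N$ over $\cS$ or fails. It does not fail if $N$ has a monotone model over $\cS$.
\end{lemma}
\begin{proof}
Initialize all entries of all function tables with $\bigcap\cS$. While some clause is false under some assignment $\gamma$, do the following. If its succedent is $P(f(y_1,\ldots,y_m))$, replace the entry $S=f(\gamma(y_1),\ldots,\gamma(y_m))$ by the least member of $\cS$ that includes $S\cup\{P\}$. Fail if no member includes this set or if the succedent has another form.

There are $2^{O(|N|^2)}$ entries and assignments, and each entry grows at most $|N|$ times. This gives the time bound.

Now let $\cA$ be a monotone model over $\cS$. We claim that every entry stays included in the corresponding entry of $\cA$. This holds initially. As long as it holds, the monotonicity of $\cA$ implies that the current value of each term is included in its value in $\cA$. So the antecedent of the false clause is true in $\cA$ under $\gamma$, and hence so is its succedent. An atom $P(x)$ has the same truth value in both structures, so the succedent has the form $P(f(y_1,\ldots,y_m))$. Then $f^\cA(\gamma(y_1),\ldots,\gamma(y_m))$ is a member of $\cS$ that includes $S\cup\{P\}$. So the procedure does not fail, and the claim is preserved.
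\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $N$ be an MSLH clause set with $p$ predicates. If $N$ has a model that realizes at most $k$ types, in particular if $\mu(N)\le k$, then a model with at most $\min(2^p,2^k-1)$ elements exists. It can be computed from $N$ and $k$ in time $2^{O(|N|^2+k|N|)}$.
\end{theorem}
\begin{proof}
Enumerate the at most $2^{pk}$ nonempty families $\cT$ of at most $k$ types. The closure of each under intersection has at most $\min(2^p,2^k-1)$ members. Apply Lemma~\ref{lem:algo} to each closure. By Lemma~\ref{lem:meet}, one of these calls succeeds.
\end{proof}

\begin{theorem}[Exact Threshold]\label{thm:threshold}
Fix $p\geq1$ and $1\le k\le\ell$. Consider the problem of distinguishing $\mu(N)\le k$ from $\mu(N)>\ell$ for MSLH clause sets $N$ with at most $p$ predicates and function symbols of unbounded arity.
\begin{enumerate}[label=(\alph*)]
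\item If $\ell\ge\min(2^p,2^k-1)$, the problem is solvable in exponential time.
\item Otherwise it is solvable in nondeterministic exponential time, and it is \NEXP-hard even for satisfiable $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Run the algorithm of Theorem~\ref{thm:upper} and accept if it returns a model. It does so if $\mu(N)\le k$, and any model it returns has at most $\ell$ elements.

(b) A structure with at most $k$ elements can be guessed and checked in exponential time. For hardness, let $M$ be a Boolean clause set. Then $\mu(M)\le2$ if $M$ is satisfiable, and $\mu(M)=\infty$ otherwise.

Suppose $k\le p$. From $k<2^k-1$ we get $k\ge2$. By Theorem~\ref{thm:exact}, $\mu(N_k(M))$ equals $k$ if $M$ is satisfiable, and $2^k-1>\ell$ otherwise.

Suppose $k>p$. From $p+1<2^p$ we get $p\ge2$. By Theorem~\ref{thm:exact}, $\mu(N_p^+(M))$ equals $p+1\le k$ if $M$ is satisfiable, and $2^p>\ell$ otherwise.

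In both cases Lemma~\ref{lem:boolean} completes the proof.
\end{proof}

The reduction takes time polynomial in $|M|+p$, so $p$ need not be fixed. With $p=|M|$, the gap between $p+1$ and $2^p$ is \NEXP-hard for clause sets of size $O(p)$.

\begin{corollary}\label{cor:noalgo}
Unless $\EXP=\NEXP$, no exponential-time algorithm returns a model with fewer than $2^p$ elements for every MSLH clause set that has $p\ge2$ predicates and a model with $p+1$ elements.
\end{corollary}
\begin{proof}
Run such an algorithm, within its time bound, on $N_p^+(M)$ for a Boolean $M$. It returns a model with fewer than $2^p$ elements if and only if $M$ is satisfiable. The output can be checked in exponential time.
\end{proof}

If arities are bounded, a model of polynomial size has function tables of polynomial size and can be found by exhaustive search in exponential time. So the lower end of the gap has to be raised. The upper end stays at exactly $2^p$.

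\begin{theorem}[Fixed Function Symbols]\label{thm:fixed}
There is a set of ten function symbols of arity at most two such that the following holds for every $0<\eps<1$. For MSLH clause sets $N$ over these symbols, with $p$ the number of predicates of $N$, it is \NEXP-hard to distinguish $\mu(N)\le2^{p^\eps}$ from $\mu(N)=2^p$.
\end{theorem}
\begin{proof}
Let $M$ be a Boolean clause set with predicate $R$ of arity $r$. Obtain $M'$ by replacing each atom $R(t_1,\ldots,t_r)$ with $Q(t_1\cdot(t_2\cdot(\cdots(t_r\cdot0)\cdots)))$, where $Q$ is a monadic predicate and $\cdot$ is a binary function symbol. A model of $M'$ yields a model of $M$ by reading this replacement as a definition of $R$.

Conversely, let $M$ have a Herbrand model. Take the domain $\{0,1\}^r$, interpret the constants by $0^r$ and $1^r$, put $u\cdot w=u_1w_1\ldots w_{r-1}$, and interpret $Q$ by the relation $R$. The argument of $Q$ above evaluates to the sequence of the first bits of $t_1,\ldots,t_r$. So this structure is a model of $M'$, and $\mu(M')\le2^r$.

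Choose $p\ge\max(2,r^{1/\eps})$, polynomial in $r$, with $p+1\le2^{p^\eps}$. By Theorem~\ref{thm:exact}, $\mu(N_p^+(M'))$ is at most $2^{p^\eps}$ if $M$ is satisfiable, and equal to $2^p$ otherwise. The function symbols are $0$, $1$, $\cdot$, $f_Q$, $c_0$, $c_1$, $h$, and the three symbols $g_\pi$.
\end{proof}

\section{Automaton Representations}\label{sec:automata}

An \emph{automaton clause} has the form
\[
P_1(x_1),\ldots,P_n(x_n)\imp P(f(y_1,\ldots,y_m)),
\]
where the $y_i$ are distinct and every $x_j$ is among them. The productive clauses of a saturated MSLH clause set are of this form~\cite{Wei99,TVW19}. An \emph{automaton clause set} consists of automaton clauses and one \emph{goal clause} $P_1(x),\ldots,P_n(x)\imp{}$. It states that an intersection of languages of an alternating tree automaton is empty.

For sets $S_1,\ldots,S_m$ of predicates, let $\delta_f(S_1,\ldots,S_m)$ be the set of all $P$ such that some clause with succedent $P(f(y_1,\ldots,y_m))$ has a true antecedent when each $y_i$ has type $S_i$. The map $\delta_f$ is monotone. A nonempty family $\cS$ of sets of predicates is an \emph{invariant} if no member contains all predicates of the goal clause, and each $\delta_f(S_1,\ldots,S_m)$ with $S_1,\ldots,S_m\in\cS$ is included in a member of $\cS$.

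\begin{lemma}\label{lem:inv}
For an automaton clause set $N$, the number $\mu(N)$ is the least size of an invariant.
\end{lemma}
\begin{proof}
Every model satisfies $\tp(f(a_1,\ldots,a_m))\supseteq\delta_f(\tp(a_1),\ldots,\tp(a_m))$, so its types form an invariant. Conversely, an invariant $\cS$ gives a model over $\cS$ in which $f(S_1,\ldots,S_m)$ is any member that includes $\delta_f(S_1,\ldots,S_m)$.
\end{proof}

The maximal members of an invariant again form an invariant. So by Sperner's theorem, a satisfiable automaton clause set has a model with at most $\binom{p}{\lfloor p/2\rfloor}$ elements. Moreover, the families of polynomial size can be searched for an invariant in exponential time. Both ends of the gap between $p+1$ and $2^p$ therefore have to move. We show that they need not move much.

The idea is to let terms describe decision trees for a Boolean clause set $M$, with data stored at the leaves. A model may forget the data at a leaf, but it thereby rejects the conjunction of the literals on the branch to this leaf. Rejections propagate along the clauses of $M$, and the empty conjunction must not be rejected. If $M$ has a model, then everything off the one true branch can be forgotten. Otherwise there is a tree in which no leaf can be forgotten.

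\paragraph{Notation.}
Fix an even $b\ge4$ and a depth $d\ge1$. Let $M$ be a Boolean clause set with predicate $R$ of arity $r$. We assume that all its variables are among $\xi_1,\ldots,\xi_{3r}$. For a literal $L$, let $L[j]$ be its $j$th argument for $j\le r$, and let $L[r+1]$ be $1$ if $L$ is positive and $0$ otherwise. Thus the ground literals $R(u)$ and $\neg R(u)$ are identified with the bit strings $u1$ and $u0$.

Let $\mathcal Z$ consist of the subsets of $\{0,\ldots,b-1\}$ that have $b/2$ elements and contain exactly one of $0$ and $1$. Write $\bit(Z)$ for this element of $Z\in\mathcal Z$. We have
\[
|\mathcal Z|=2\binom{b-2}{b/2-1}\ge\frac{2^b}{2b}.
\]
A \emph{word} is a sequence $\lambda\in\mathcal Z^r$, and $\bit(\lambda)\in\{0,1\}^r$ is defined letter by letter. For a bit string $w$, let $\langle w\rangle$ be the number it denotes, most significant bit first. The empty string is $\Lambda$, and $\langle\Lambda\rangle=0$.

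\paragraph{The clause set.}
The automaton clause set $N_{b,d}(M)$ has three groups of predicates. Here $0\le a<b$ and $v\in\{0,1\}$.
\begin{itemize}
\item \emph{Word predicates} $W_{j,a}$ for $j\in[r]$.
\item \emph{Tree predicates} $H_i$ for $0\le i\le d$, $U_{w,j,v}$ for bit strings $w$ with $|w|<d$ and $j\in[r]$, and $Y_{k,j,a}$ for $0\le k<2^d$ and $j\in[r]$.
\item \emph{Sequence predicates} $X_i$ for $0\le i\le d$, $E_e$ for $e\in[3r]$, and $K_{i,j,v}$ for $i\in[d]$ and $j\in[r+1]$.
\end{itemize}
We abbreviate $X_i(x),E_1(x),\ldots,E_{3r}(x)$ by $V_i(x)$. The goal clause is $V_0(x)\imp{}$. In the remaining clauses, indices range over all values for which the predicates exist, unless they are restricted explicitly.

Words and leaves are built by unary symbols $s_Z$, $Z\in\mathcal Z$, and $\leaf$:
\begin{align*}
&\imp W_{1,a}(s_Z(x))\quad(a\in Z), & W_{j,a}(x)&\imp W_{j+1,a}(s_Z(x)),\\
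&\imp H_0(\leaf(x)), & W_{j,a}(x)&\imp Y_{0,j,a}(\leaf(x)).
\end{align*}
Inner nodes are built by a ternary symbol. With $t=\node(x,y_0,y_1)$, for $0\le i<d$ and $v,v'\in\{0,1\}$:
\begin{align*}
H_i(y_0),H_i(y_1)&\imp H_{i+1}(t),\\
H_i(y_0),H_i(y_1),W_{j,v}(x)&\imp U_{\Lambda,j,v}(t),\\
H_i(y_0),H_i(y_1),U_{w,j,v'}(y_v)&\imp U_{vw,j,v'}(t)&&(|w|<i),\\
H_i(y_0),H_i(y_1),Y_{k,j,a}(y_v)&\imp Y_{v2^i+k,j,a}(t)&&(k<2^i).
\end{align*}
Each branch $w=w_1\ldots w_d$ has a unary symbol that detects forgotten data. With $t=\test_w(x)$:
\begin{gather}
U_{w_1\ldots w_{i-1},j,v}(x)\imp K_{i,j,v}(t),\qquad \imp K_{i,r+1,w_i}(t),\qquad \imp E_e(t),\label{a:copy}\\
H_d(x),\ \{Y_{\langle w\rangle,j,a}(x)\mid a\in Z\}\imp X_d(t)\qquad(Z\subseteq\{0,\ldots,b-1\},\ |Z|=b/2+1).\label{a:test}
\end{gather}
Finally, each clause $C=L_1\lor L_2\lor L_3$ of $M$ and each $i\in[d]$ has a ternary symbol. With $t=\res_{C,i}(x_1,x_2,x_3)$:
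\begin{align}
K_{i',j,v}(x_1),K_{i',j,v}(x_2),K_{i',j,v}(x_3)&\imp K_{i',j,v}(t)\qquad(i'<i),\label{a:prefix}\\
\{K_{i,j,v}(x_m)\mid m,j\text{ with }L_m[j]=\xi_e\}&\imp E_e(t)\qquad(v\in\{0,1\}),\label{a:var}\\
V_i(x_1),V_i(x_2),V_i(x_3),\{K_{i,j,v}(x_m)\mid m,j,v\text{ with }L_m[j]=v\}&\imp X_{i-1}(t).\label{a:res}
\end{align}

A set of predicates \emph{rejects} a sequence $\alpha=(\ell_1,\ldots,\ell_i)$ of ground literals, $0\le i\le d$, if it contains $X_i$, all $E_e$, and $K_{i',j,\ell_{i'}[j]}$ for all $i'\le i$ and $j\in[r+1]$. Rejection is preserved under supersets. The goal clause says that no type rejects the empty sequence.

\begin{lemma}\label{lem:res}
The set $\delta_{\res_{C,i}}(T_1,T_2,T_3)$ rejects $\alpha$ if and only if $\alpha$ has length $i-1$ and $C$ has a ground instance $\ell^1\lor\ell^2\lor\ell^3$ such that $T_m$ rejects $\alpha\ell^m$ for $m=1,2,3$.
\end{lemma}
\begin{proof}
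The only $X$-predicate the set can contain is $X_{i-1}$. By~\eqref{a:res}, it contains $X_{i-1}$ exactly if each $T_m$ contains $X_i$, all $E_e$, and the predicates $K_{i,j,v}$ for the sign and the constant arguments of $L_m$. By~\eqref{a:var}, it contains $E_e$ exactly if there is a value $v$ for $\xi_e$ such that $K_{i,j,v}\in T_m$ for every occurrence $L_m[j]=\xi_e$. By~\eqref{a:prefix}, it contains the $K$-predicates of $\alpha$ exactly if all three $T_m$ do. Together these conditions are the right-hand side of the claim.
\end{proof}

\begin{lemma}\label{lem:autsat}
$N_{b,d}(M)$ is satisfiable.
\end{lemma}
\begin{proof}
Consider the sets that contain no $X_i$, at most one $H_i$, at most $b/2$ predicates $W_{j,a}$ for each $j$, and at most $b/2$ predicates $Y_{k,j,a}$ for each pair $k,j$. This family is closed under all $\delta_f$. Indeed, the clauses for $\node$ apply for at most one $i$, so each block of $W$- or $Y$-predicates is either given by some $Z\in\mathcal Z$ or copied from at most one block. Clauses~\eqref{a:test} and~\eqref{a:res} never apply. Hence the family is an invariant.
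\end{proof}

The \emph{code} of a word $\lambda$ is $\{W_{j,a}\mid a\in\lambda[j]\}$. A \emph{tree} of height $i\le d$ assigns a word $\lambda_w$ to every bit string $w$ with $|w|\le i$. Its \emph{code} is
\[
\{H_i\}\ \cup\ \{U_{w,j,\bit(\lambda_w[j])}\mid |w|<i,\ j\in[r]\}\ \cup\ \{Y_{\langle w\rangle,j,a}\mid |w|=i,\ j\in[r],\ a\in\lambda_w[j]\}.
\]
For a branch $w=w_1\ldots w_i$, let $\alpha_w$ be the sequence of ground literals whose $n$th member is the bit string $\bit(\lambda_{w_1\ldots w_{n-1}})\,w_n$.

\begin{lemma}\label{lem:autyes}
If $M$ is satisfiable, then $\mu(N_{b,d}(M))\le2^{\kappa rd}$, where $\kappa$ depends only on $b$.
\end{lemma}
\begin{proof}
Fix a Herbrand model of $M$. Truth of literals refers to this model. Every tree of height $i$ has a unique \emph{true branch} $w$, for which all literals of $\alpha_w$ are true. The \emph{blurred code} of the tree is its code together with
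\begin{itemize}
\item all $U_{w',j,v}$ such that $|w'|<i$ and $w'$ is not a prefix of $w$, and
\item all $Y_{k,j,a}$ such that $k<2^i$ and $k\ne\langle w\rangle$.
\end{itemize}
It is determined by the $i+1$ words along the true branch. A set of sequence predicates is \emph{sound} if every sequence it rejects contains a false literal.

Let $\cS$ consist of the codes of words, the blurred codes of trees, and the sound sets. Then
\[
|\cS|\le|\mathcal Z|^r+(d+1)|\mathcal Z|^{r(d+1)}+2^{d+1+3r+2d(r+1)}\le2^{\kappa rd}.
\]
Every sequence rejected by a member of $\cS$ contains a false literal. In particular, no member rejects the empty sequence. It remains to check the maps $\delta_f$. The empty set is sound, so empty values need no attention.

The clauses for $s_Z$ and $\leaf$ inspect only word predicates, and so do the clauses for $\node$ in the first argument. By monotonicity, we may assume that these arguments are codes of words. Then $\delta_{s_Z}$ yields the code of a word, and $\delta_{\leaf}$ yields the blurred code of a tree of height $0$.

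The set $\delta_{\node}(S,S_0,S_1)$ is empty unless $S_0$ and $S_1$ are blurred codes of trees of the same height $i<d$. In that case, join the two trees under a root labeled with the word $\lambda$ coded by $S$. Let $v$ be the truth value of $R(\bit(\lambda))$. The true branch of the new tree is $v$ followed by the true branch of subtree $v$. Hence its blurred code contains the predicates derived for the root and those copied from $S_v$. It also contains those copied from $S_{1-v}$, because they concern positions off the true branch.

The set $\delta_{\test_w}(S)$ consists of sequence predicates. By~\eqref{a:test}, it rejects nothing unless $S$ is the blurred code of a tree of height $d$ whose true branch is not $w$. In that case, let $n$ be the first position at which $w$ differs from the true branch. The node $w_1\ldots w_{n-1}$ lies on the true branch and is not blurred. By~\eqref{a:copy}, the $n$th literal of any rejected sequence is therefore $\bit(\lambda_{w_1\ldots w_{n-1}})\,w_n$, which is false. So the set is sound.

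Finally, suppose $\delta_{\res_{C,i}}(T_1,T_2,T_3)$ rejects $\alpha$, where $T_1,T_2,T_3\in\cS$. Take the ground instance provided by Lemma~\ref{lem:res}. One of its literals $\ell^m$ is true, and $\alpha\ell^m$ contains a false literal. So $\alpha$ contains a false literal, and this set is sound as well.

Hence $\cS$ is an invariant, and Lemma~\ref{lem:inv} applies.
\end{proof}

\begin{lemma}\label{lem:autno}
If $M$ is unsatisfiable, then $\mu(N_{b,d}(M))\ge|\mathcal Z|^{r2^d}$.
\end{lemma}
\begin{proof}
Fix a model of $N_{b,d}(M)$. Call a sequence \emph{open} if no type realized in this model rejects it. The empty sequence is open.

We claim that for every open $\alpha$ of length less than $d$ there is a $u\in\{0,1\}^r$ such that the extensions of $\alpha$ by $u0$ and by $u1$ are both open. Otherwise, choose for each $u$ a literal $\ell_u\in\{u0,u1\}$ such that $\alpha\ell_u$ is not open. Consider the Herbrand interpretation in which exactly the chosen literals are false. Since $M$ is unsatisfiable, it falsifies a ground instance $\ell^1\lor\ell^2\lor\ell^3$ of some $C\in M$. So there are elements $a_m$ whose types reject $\alpha\ell^m$. By Lemma~\ref{lem:res}, the type of $\res_{C,|\alpha|+1}(a_1,a_2,a_3)$ rejects $\alpha$, a contradiction.

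Using the claim from the root downwards, choose the words $\lambda_w$ with $|w|<d$ such that $\alpha_w$ is open for all $w\in\{0,1\}^d$. There are $|\mathcal Z|^{r2^d}$ trees of height $d$ with these inner labels.

Fix an arbitrary element $a_0$. A word $Z_1\ldots Z_r$ denotes the element $s_{Z_1}(\cdots s_{Z_r}(a_0)\cdots)$, and a tree denotes the element built from its words by $\leaf$ and $\node$. By induction on the height, the type of this element includes the code of the tree.

Suppose two of our trees denote the same element $a$. They differ in the $j$th letter at some leaf $w$. Two distinct sets of size $b/2$ have a union of size greater than $b/2$, so~\eqref{a:test} applies to $a$. Together with~\eqref{a:copy}, this shows that the type of $\test_w(a)$ rejects $\alpha_w$, although $\alpha_w$ is open. So all these trees denote distinct elements.
\end{proof}

\begin{theorem}[Automaton Clause Sets]\label{thm:automata}
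Let $0<\eps<1/2$. For satisfiable automaton clause sets $N$ with function symbols of arity at most three, with $p$ the number of predicates of $N$, it is \NEXP-hard to distinguish $\mu(N)\le2^{p^\eps}$ from $\mu(N)\ge2^{(1-\eps)p}$.
\end{theorem}
\begin{proof}
Fix an even $b\geq4$ with $b-\log(2b)\ge(1-\eps)(b+3)$. Given a Boolean clause set $M$, let $n$ be the maximum of $|M|$ and a sufficiently large constant depending on $\eps$. Put $d=\lceil(2/\eps)\log n\rceil$. Then $N=N_{b,d}(M)$ is computable in polynomial time, and it is satisfiable by Lemma~\ref{lem:autsat}. Its number of predicates is
\[
p=br2^d+2r(2^d-1)+br+2(d+1)+3r+2d(r+1).
\]
Since $d$ is large, we have $2^d\le p\le(b+3)r2^d$.

If $M$ is satisfiable, Lemma~\ref{lem:autyes} gives $\log\mu(N)\le\kappa rd\le n^2\le2^{\eps d}\le p^\eps$. If $M$ is unsatisfiable, Lemma~\ref{lem:autno} gives $\log\mu(N)\ge(b-\log(2b))\,r2^d\ge(1-\eps)p$. Lemma~\ref{lem:boolean} completes the proof.
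\end{proof}

\section{Discussion}\label{sec:discussion}

The bound $2^p$ of Teucke, Voigt, and Weidenbach is attained. Beyond that, it marks the exact domain size below which MSLH clause sets behave like arbitrary clause sets. On inputs with a model of $k\le p$ elements, the bound can be lowered to $2^k-1$ in exponential time, and no further unless $\EXP=\NEXP$. From $k=p+1$ on, under the same assumption, it cannot be lowered at all. For the two approaches from the introduction, this means that no exponential-time post-processing of a saturation comes close, in the worst case, to the model sizes found by search. The hardness results carry over to every fragment that contains MSLH, in particular to $\mathcal H_1$.

The restrictions in our statements should be kept in mind. Theorem~\ref{thm:threshold} and Corollary~\ref{cor:noalgo} rely on unbounded arities, while Theorems~\ref{thm:fixed} and~\ref{thm:automata} have bounded arities and a superpolynomial lower end of the gap. As explained before these two theorems, a polynomial lower end is impossible there unless $\EXP=\NEXP$. All our reductions use a function symbol of arity at least two. Whether a comparable gap is hard when all function symbols have arity at most one remains open. Finally, our results concern finite models only. They do not limit the infinite models that are obtained by undoing an approximation such as the reflexive relation splitting of~\cite{TVW19}.

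\end{document}
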